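# Centroid Approximation for Kernel k-Means via a Single Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kang, Lim and Jung showed that restricting a cluster's centroid to the span of $l$ random points of the cluster raises its expected distortion by a factor of at most $1+1/l$. The shortest proofs known to us combine a mean–variance decomposition with a computation of the variance of a sample mean. In this paper, we replace both by a single identity. It gives the theorem, its exact finite-population factor, and the version with replacement, without evaluating any variance or covariance.

## 1 Introduction

An iteration of *kernel k-means* [3] takes quadratic time, because each centroid depends on every point of its cluster. The CATS algorithm of Kang, Lim and Jung [7] lowers this cost by building each centroid from $l$ sampled points. Their main theorem bounds the expected relative loss by $1/l$, and their proof counts the occurrences of each kernel entry over all samples. A shorter proof follows from the sampling lemma of Inaba, Katoh and Imai [6], in its form without replacement [5, 8], together with the mean–variance decomposition [1]. In this paper, we shorten that proof as well. After shuffling the cluster, we find that the expected distortion of every weighted average is an explicit multiple of one constant. The centroid and the sample average are both weighted averages, so the constant cancels when we compare them.

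## 2 Preliminaries

### 2.1 Kernel Methods

As in [7], a kernel is a function $\kappa(i,j)=\phi(\mathbf{x}_i)\cdot\phi(\mathbf{x}_j)$, where $\phi$ maps the data points into a real inner product space $\mathcal F$. The dimension of $\mathcal F$ is arbitrary, and different points may have the same image.

### 2.2 Kernel k-Means

Fix a cluster $C$ of $m$ points, with centroid $\mathbf m_C=\frac1m\sum_{i\in C}\phi(\mathbf x_i)$. Its *distortion* about $x\in\mathcal F$ is

$$
D_C(x)=\sum_{i\in C}\|\phi(\mathbf x_i)-x\|^2=\sum_{i\in C}\Big(\|\phi(\mathbf x_i)\|^2-2\,\phi(\mathbf x_i)\cdot x+\|x\|^2\Big). \tag{1}
$$

This is a convex function with gradient $2m(x-\mathbf m_C)$, so its minimum $D_C$ equals $D_C(\mathbf m_C)$.

## 3 Algorithm

In each iteration, CATS draws a uniformly random $l$-element subset $S$ of each cluster $C$, where $1\le l\le m$. In place of $\mathbf m_C$ it uses the best center in $\mathrm{Span}(S)$, the linear span of $\{\phi(\mathbf x_i):i\in S\}$. The resulting distortion is

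$$
D_S=\min_{x\in \mathrm{Span}(S)}D_C(x).
$$

Every point is then reassigned to its nearest center. We leave the algorithm, and hence its running time, unchanged.

### 3.1 Analysis

The following is the performance bound of [7]. Appendix A proves it using only Section 2.

**Theorem 1.** *If $S$ consists of $l$ points sampled uniformly from $C$, with or without replacement, then*

$$
E[D_S]-D_C\le \frac1l\,D_C .
$$

*Without replacement, and for $m\ge2$, the factor $\frac1l$ can be replaced by $\frac{m-l}{l(m-1)}$.*

This statement includes the finer factor in Lemma 1 of [7], and the case with replacement, which [7] asserts in a closing remark. Appendix B shows that the finer factor cannot be improved.

## 4 Comparison with Earlier Proofs

Our proof starts, as in [7], by bounding $D_S$ by the distortion about the sample average. From there, the shortest earlier argument known to us has three steps.

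1. Center the data by setting $v_i=\phi(\mathbf x_i)-\mathbf m_C$, and prove the decomposition $D_C(x)=D_C+m\|x-\mathbf m_C\|^2$ (see [1, Lemma 2.2]).
2. Expand the expected squared norm of the centered sample average into diagonal and cross terms.
3. Evaluate the diagonal terms. Then evaluate or bound the cross terms, using a further expansion of $\|\sum_i v_i\|^2=0$. This is done with pair inclusion probabilities in [5, Lemma 2.3], and with the covariance of two draws in [8, Lemma 1] and [4, Section 3.1].

Our proof keeps only a counterpart of step 2, applied directly to the uncentered distortion (1). Steps 1 and 3 are replaced by substituting equal weights into the resulting formula. In particular, we never need to show that draws without replacement are negatively correlated.

The ingredients are classical. Viewing a sample as the start of a random ordering, and using that the total of the whole population is not random, are standard devices in survey sampling [2, 9]. Duan [4] gives the closest exposition that we know, and uses them to compute the covariance in step 3. Our contribution is to apply them to the distortion itself, which makes both that computation and the decomposition unnecessary. We have not seen this arrangement elsewhere.

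The earlier proof is already short, so the saving is small in absolute terms. It is greatest for sampling without replacement, the case proved in [7]. With replacement, independence makes step 3 immediate, and the two proofs are of similar length.

## Appendix A: Proof of Theorem 1

If $m=1$, then $D_S=D_C=0$, so let $m\ge2$. List the vectors $\phi(\mathbf x_i)$, $i\in C$, in uniformly random order as $Y_1,\dots,Y_m$.

**Lemma 1.** *There is a constant $c$ such that, for every $w\in\mathbb R^m$ with $\sum_j w_j=1$,*

$$
E\Big[D_C\Big(\sum_j w_jY_j\Big)\Big]=c\,\big(m-2+m\|w\|^2\big). \tag{2}
$$

*Proof.* By symmetry, $E[Y_i\cdot Y_j]$ takes one value $b$ for all $i\ne j$, and one value $b+c$ for all $i=j$. With $x=\sum_j w_jY_j$, the expectation of Eqn (1) is therefore, term by term,

$$
\sum_{i=1}^m\Big((b+c)-2(b+c\,w_i)+(b+c\|w\|^2)\Big)=c\,\big(m-2+m\|w\|^2\big). \qquad\square
$$

Giving weight $1/m$ to every position produces the centroid, so Eqn (2) reads $D_C=c(m-1)$.

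The first $l$ positions form a uniformly random subset $S$. Giving each of them weight $1/l$ produces a point of $\mathrm{Span}(S)$, so $E[D_S]\le c(m-2+m/l)$. Subtracting,

$$
E[D_S]-D_C\le c\Big(\frac ml-1\Big)=\frac{m-l}{l(m-1)}\,D_C\le\frac1l\,D_C .
$$

This proves the theorem without replacement.

To sample with replacement, draw $l$ positions uniformly, independently of each other and of the ordering. Let $w_j$ be the fraction of draws equal to $j$, so that again $\sum_j w_jY_j\in\mathrm{Span}(S)$. The quantity $l^2\|w\|^2$ counts the ordered pairs of draws that agree, so its mean is $l+l(l-1)/m$. Averaging Eqn (2) over $w$ gives

$$
E[D_S]\le c\Big(m-2+\frac{m+l-1}{l}\Big)=\Big(1+\frac1l\Big)D_C. \qquad\square
$$

## Appendix B: Sharpness of the Bound

This appendix is not needed for Theorem 1. It shows that the factor $\frac{m-l}{l(m-1)}$ is optimal for all $m\ge2$ and $1\le l\le m$, even though CATS optimizes over the whole span.

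Let $\phi(\mathbf x_i)=Re_0+e_i$ for $1\le i\le m$, where $e_0,\dots,e_m$ are orthonormal. Fix any $l$-element subset $S$, let $a$ be the average of its feature vectors, and put

$$
\lambda=\frac{R^2+1/m}{R^2+1/l}.
$$

For $j\in S$ we have $\phi(\mathbf x_j)\cdot\mathbf m_C=R^2+1/m$ and $\phi(\mathbf x_j)\cdot a=R^2+1/l$. Hence the gradient $2m(\lambda a-\mathbf m_C)$ is orthogonal to $\mathrm{Span}(S)$, and $\lambda a$ is the optimal center in that span. Eqn (1) gives

$$
D_S=m(R^2+1)-\lambda(mR^2+1),\qquad D_C=m(R^2+1)-(mR^2+1)=m-1 .
$$

Therefore

$$
D_S-D_C=(1-\lambda)(mR^2+1)=\lambda\,\frac{m-l}{l(m-1)}\,D_C
$$

for every $S$, and $\lambda\to1$ as $R\to\infty$.
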